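# Limits on the Focusing of Neural Waves in Distributed Inhibition-stabilized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural waves evoked by a circular stimulus can meet in phase at its center. We ask how large the circle can be in a stable square array of excitatory and inhibitory cells operating in the linear regime. The stimulus is a concentric grating of wave number $k\le1$ per node that surrounds a blank disk of radius $R$. The array *focuses* this stimulus if the central response is at least a fixed multiple of $\sqrt{kR}$ times the largest response to a straight grating. We prove that an array with nearest-neighbor coupling and $n\ge2$ cells per node can focus only when $R\le(n/k)^{Cn^2}$. For all large $n$, we construct inhibition-stabilized arrays, with separately chosen side and diagonal weights, that focus at a radius $R\ge(n/k)^{cn^2}$. For the canonical two-cell circuit, we also find how far connections must reach to remove the limit. With suitable fixed profiles bounded by a multiple of $e^{-a|x|^2}$, the circuit can be tuned to focus every large circle if $a<\pi/2$. No such profiles exist if $a>\pi/2$.

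**Author Summary.** Visual sensitivity is enhanced at the center of a circular contour. One explanation is that waves of neural activity travel inward from the contour and interfere constructively. This requires the waves to have nearly the same length in all directions, which a lattice of locally connected circuits cannot achieve exactly. We determine how the resulting limit on stimulus size scales in linear networks. The logarithm of the largest radius grows slightly faster than the square of the number of cells in the local circuit. For the two-cell circuit, the limit can be removed once the Gaussian envelope of the connections is wider than a critical value: a standard deviation of $1/\sqrt\pi$ inter-node distances.

## Introduction

Kovács and Julesz found that a closed contour changes contrast sensitivity far inside it, producing a peak at the center of a circle [1]. Savel'ev and Gepshtein proposed that such effects arise from interference of neural waves [2]. They coupled Wilson–Cowan circuits [3] to their nearest neighbors on a square lattice, and simulated the fields induced by elliptic rings with semi-axes of up to 28 nodes. This framework was later compared with psychophysical and physiological data [4]. Arrays with several cell types have also been analyzed in the continuum, where isotropy is assumed from the outset [5].

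The proposal of [2] explains a long-range effect without long-range connections. Here we ask how far it can be taken. If the intrinsic wave number varies with direction by $\Delta k$, waves arriving from distance $R$ fall out of phase once $R\,\Delta k$ is large. Reducing the damping does not cure this. The question is how much can be gained from better weights, richer local circuits, or wider connections.

The closest earlier results concern discretizations of the Helmholtz equation. No nine-point stencil has a wavelength independent of direction, and the best one leaves a relative error of order $k^6$ [6,7]. Stencils can be fitted to exact local solutions [8], and finite elements of degree $p$ reach order $2p$ [9]. For these elements, the order is linear in the number of unknowns shared between neighboring elements. We are not aware of an earlier quantitative limit that covers all local circuits of a given size.

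We prove such a limit (Theorem 1) and show that its exponent, quadratic in the number of cells, is attained up to a constant factor (Theorem 2). We then find the sharp Gaussian threshold for the canonical circuit (Theorem 3).

Several tools are borrowed. Waves with complex wave vectors are familiar from Calderón's work [10], and Bourgain and Rudnick used complexification to study trigonometric polynomials that vanish on curved sets [11]. The scale $n^2\log n$ appears in Coman and Poletsky's analysis of polynomials on the graph of $e^z$ [12]. Other ingredients are credited where they are used.

## Neural array and concentric stimuli

### Model of the neural array

Each node $x\in\mathbb Z^2$ contains $n$ cells. In the linear regime, their rates obey

$$
\tau_a\frac{dr_a(x)}{dt}=-r_a(x)+\sum_{b=1}^n\sum_{y\in\mathbb Z^2}\epsilon_b\,w_{ab}(y)\,r_b(x-y)+\alpha_a\,j(x),\tag{1}
$$

where

- $\epsilon_b=1$ for an excitatory cell and $\epsilon_b=-1$ for an inhibitory cell,
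- the weights $w_{ab}(y)\ge0$ are invariant under the eight symmetries of the square,
- $\tau_a>0$ are time constants, $\alpha_a\ge0$ are input weights, and $j$ is the stimulus.

Coupling is *nearest-neighbor* if $w_{ab}(y)=0$ whenever $|y|_\infty>1$. The array of [2] has $n=2$ and a common ratio $\beta$ of diagonal to side weights. We allow this ratio to differ between connections.

Let $W(\xi)$ be the real matrix with entries $\epsilon_b\sum_yw_{ab}(y)e^{i\xi\cdot y}$. The array is *stable* if all eigenvalues of $\operatorname{diag}(\tau)^{-1}(W(\xi)-I)$ have negative real part for every $\xi\in\mathbb R^2$. It is *inhibition-stabilized* if, in addition, its excitatory cells alone form an unstable network.

We record from cell 1, which is excitatory. Its steady response to $e^{i\xi\cdot x}$ is $\hat G(\xi)e^{i\xi\cdot x}$, where $\hat G$ is the transform of the Green's function. By Cramer's rule and stability,

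$$
\hat G=N/D,\qquad D=\det(I-W)>0.\tag{2}
$$

A trigonometric polynomial of *degree at most $q$* is a sum $\sum_{|\nu|_\infty\le q}a_\nu e^{i\nu\cdot\xi}$ over $\nu\in\mathbb Z^2$. With nearest-neighbor coupling, $N$ and $D$ are real trigonometric polynomials of degree at most $n$.

### Response at the center of a concentric grating

Throughout, $0<k\le1$ and $e_\theta=(\cos\theta,\sin\theta)$. The brackets $\langle\cdot\rangle$ denote the average over $\theta\in[0,2\pi]$. Fix a smooth window $h$ supported in $(1,2)$, with $0\le h\le1$ and $\int h(u)e^{-u}du\ge1/5$. All constants below may depend on $h$.

We build the stimulus from straight strips of grating placed at distance $R$ in every orientation:

$$
j(x)=\sqrt{2\pi kR}\,\big\langle h(x\cdot e_\theta/R)\,e^{ikx\cdot e_\theta}\big\rangle.\tag{3}
$$

This stimulus depends only on $|x|$ and vanishes for $|x|\le R$. By stationary phase,

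$$
j(x)=\sqrt{R/|x|}\;h(|x|/R)\,e^{i(k|x|-\pi/4)}+O\big((kR)^{-1}\big).
$$

Its real and imaginary parts are thus two phases of a concentric grating with contrast of order one.

Write $h(u)=\int\psi(s)e^{isu}ds$. The function $\psi$ decays rapidly, and $\int\psi=h(0)=0$. Each strip in (3) is a superposition of plane waves, so the central response is exactly

$$
r_1(0)=\sqrt{2\pi kR}\int\psi(s)\,\big\langle\hat G\big((k+s/R)e_\theta\big)\big\rangle\,ds.\tag{4}
$$

The largest response to a straight grating of unit contrast is $\max|\hat G|$, which we assume is nonzero. We define the *efficiency of focusing* as

$$
\mathcal E(k,R)=\frac{|r_1(0)|}{\sqrt{2\pi kR}\;\max|\hat G|}\le\|\psi\|_1.
$$

For example, suppose $\hat G$ has a circular Lorentzian ridge of half-width $b/R$. The integral in (4) is then

$$
L(b)=\int\frac{\psi(s)\,ds}{1+s^2/b^2}=\frac b2\int h(u)e^{-bu}du>0.\tag{5}
$$

In particular, $L(b)\ge b/10$ for $b\le1$. An isotropic medium whose waves decay over the distance $R$ therefore has efficiency at least $1/10$, however large $R$ is.

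## Largest focused circle with nearest-neighbor coupling

### Trigonometric polynomials on a circle

We first show that a trigonometric polynomial cannot be too small on a large part of the circle $|\xi|=k$. The argument allows the angle $\theta$ to be complex.

**Lemma 1.** *Let $\Phi=\sum a_\nu e^{i\nu\cdot\xi}$ have degree at most $q$ and $\max|a_\nu|=1$. Let $\kappa>0$. There are a frequency $\nu_*$ and a complex angle $\theta_*$, with $ke^{|\operatorname{Im}\theta_*|}\le1+3\kappa q$, such that the terms $t_\nu=a_\nu e^{ik\nu\cdot e_{\theta_*}}$ satisfy*

$$
|t_{\nu_*}|\ge1,\qquad |t_\nu|\le|t_{\nu_*}|\,e^{-\kappa|\nu-\nu_*|^2/2}.
$$

*Proof.* Let $\nu_*$ maximize $|a_\nu|e^{\kappa|\nu|^2/2}$. The maximum is at least one. Since

$$
\operatorname{Im}(ke_{\varphi+i\tau})=k\sinh\tau\,(-\sin\varphi,\cos\varphi),
$$

we can choose $\theta_*=\varphi+i\tau$, with $\tau\ge0$, so that this vector equals $-\kappa\nu_*$. Then $ke^\tau\le k+2\kappa|\nu_*|\le1+3\kappa q$. Both inequalities follow from

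$$
|t_\nu|=|a_\nu|e^{\kappa\nu\cdot\nu_*}=|a_\nu|e^{\kappa|\nu|^2/2}\;e^{\kappa|\nu_*|^2/2}\;e^{-\kappa|\nu-\nu_*|^2/2}.\qquad\square
$$

To return to real angles, we use a standard interpolation bound. Let $T(\theta)$ be a trigonometric polynomial in one variable of degree at most $J$. Let $E$ be a closed set of real angles of measure at least $\mu$. Then, for complex $\theta$,

$$
|T(\theta)|\le B^Je^{J|\operatorname{Im}\theta|}\max_E|T|,\qquad B=(4\pi e/\mu)^2.\tag{6}
$$

To see this, choose $2J+1$ points of $E$ in one half-circle, with consecutive gaps at least $d=\mu/(4J)$. Take $z=e^{\pm i\theta}$ with $|z|\le1$. Lagrange's formula bounds the polynomial $z^JT$ by $\max_E|T|$ times

$$
\sum_{i=0}^{2J}\frac{2^{2J}}{(2d/\pi)^{2J}\,i!\,(2J-i)!}=\frac{(2\pi/d)^{2J}}{(2J)!}\le B^J.
$$

**Lemma 2.** *For every $\mu\in(0,1]$ there is $C_\mu\ge1$ with the following property. Let $Y\ge2$. Let $\Psi$ have degree at most $q\ge1$, with the absolute values of its coefficients summing to at most $e^{qY}$. Suppose that $|\Psi(ke_{\theta_*})|\ge1/2$ at an angle with $ke^{|\operatorname{Im}\theta_*|}\le Y$. Then the set*

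$$
E=\big\{\theta\in[0,2\pi]:\ |\Psi(ke_\theta)|\le(k/Y)^{C_\mu qY}\big\}
$$

*has measure less than $\mu$.*

*Proof.* Put $A=272B$ and $J=\lceil AqY\rceil$. In $\Psi(ke_\theta)$, replace each exponential by its Taylor polynomial of degree $J-1$. This gives a trigonometric polynomial $T(\theta)$ of degree less than $J$.

The Taylor remainder of $e^z$ is at most $2(e|z|/J)^J$ for $|z|\le J/2$. Also $|k\nu\cdot e_\theta|\le2qke^{|\operatorname{Im}\theta|}$. Hence the total error is at most $2(17/A)^J$ at $\theta_*$, and at most $2(17/A)^J(k/Y)^J$ at real angles.

If $E$ had measure at least $\mu$, inequality (6) would give

$$
\tfrac12\le2(17/A)^J+2(17B/A)^J+(BY/k)^J\max_E|\Psi(ke_\theta)|.
$$

The first two terms are each at most $1/8$. So the maximum is at least $\frac14(k/BY)^J$. Since $Y/k\ge2$ and $J\le2AqY$, this contradicts the definition of $E$ when $C_\mu$ is large enough. $\square$

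### Bound on the radius

**Theorem 1.** *For every $\eta>0$ there is a constant $C$ such that the following holds for all $n\ge2$ and $0<k\le1$. If a stable nearest-neighbor array with $n$ cells per node has $\mathcal E(k,R)\ge\eta$, then*

$$
R\le(n/k)^{Cn^2}.
$$

*Proof.* Scale the input so that $\max|\hat G|=1$. Choose $S$ with $\int_{|s|>S}|\psi|\le\eta/4$. Let $I_\theta\subset[-1,1]$ be the interval of values taken by $\hat G((k+s/R)e_\theta)$ for $|s|\le S$.

Because $\int\psi=0$, we may subtract $\hat G(ke_\theta)$ inside the average in (4). This gives

$$
\eta\le\eta/2+\|\psi\|_1\langle|I_\theta|\rangle.
$$

By Fubini's theorem, some level $y$ belongs to $I_\theta$ for all $\theta$ in a set $E_y$ of measure at least $\mu=\eta/\|\psi\|_1$. In these directions, the level curve $\hat G=y$ passes within $S/R$ of the circle.

The function $\hat G$ is not constant, since $\mathcal E>0$. So $N-yD$ is not identically zero. Let $\Phi$ be a multiple of it whose largest coefficient has modulus one. Then $|\nabla\Phi|\le9n^3$, and

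$$
|\Phi(ke_\theta)|\le9n^3S/R\qquad(\theta\in E_y).\tag{7}
$$

Apply Lemma 1 with $\kappa=6$. Since $\sum_{\nu\ne0}e^{-3|\nu|^2}<1/2$, we get $|\Phi(ke_{\theta_*})|\ge1/2$. Lemma 2 now applies with $q=n$ and $Y=19n$. Comparing it with (7) yields

$$
R\le9Sn^3\,(19n/k)^{19C_\mu n^2}.
$$

As $n/k\ge2$, this has the stated form. $\square$

The proof uses only the degrees of $N$ and $D$. A cell that sends no lateral connections contributes a constant column to $W$. The theorem therefore remains true when $n$ bounds only the number of laterally projecting cells, whatever the number of local cells.

### The canonical array

For the array of [2], the same argument gives explicit exponents. There $N-yD$ is a polynomial of degree at most two in

$$
f=\cos\xi_1+\cos\xi_2+2\beta\cos\xi_1\cos\xi_2.
$$

Suppose $R\ge1/k$ and $\mathcal E\ge\eta$. On a set of angles of measure at least $\mu/2$, the function $f(ke_\theta)$ is then within $O((1+\beta)k/R)$ of a constant. In terms of Bessel functions,

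$$
f(ke_\theta)=\text{const}+\sum_{i\ge1}A_i\cos4i\theta,\qquad A_i=4\big[J_{4i}(k)+(-1)^i\beta J_{4i}(\sqrt2k)\big].
$$

By (6), $|A_1|+|A_2|=O\big((1+\beta)(k/R+k^{12})\big)$. As $k\to0$, the coefficient $A_2$ has order $(1+\beta)k^8$. Hence $R=O(k^{-7})$ for every choice of $\beta$, in agreement with the sixth-order barrier of [6,7]. For fixed $\beta\ne1/4$, including the value $0.4$ used in [2], the coefficient $A_1$ has order $k^4$, and $R=O(k^{-3})$.

## Arrays that attain the bound

### Wiring a prescribed filter

We first show that a rational filter of degree $d$, which has about $d^2$ coefficients, needs only about $3d$ cells. The wiring resembles known small determinantal representations [13]. The use of one inhibitory cell to correct the signs follows an idea of [14].

**Lemma 3.** *Let $N$ and $D>0$ be real trigonometric polynomials of degree at most $d$, invariant under the symmetries of the square. Some inhibition-stabilized nearest-neighbor array with $3d+4$ cells per node, one of them inhibitory, has $\hat G=N/D$.*

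*Proof.* Put $X=\cos\xi_1+\cos\xi_2$ and $Z=\cos\xi_1\cos\xi_2$. Multiplication by $X$ is a side connection of weight $1/2$. Multiplication by $Z$ is a diagonal connection of weight $1/4$. By symmetry, $D=\sum_{i,l=0}^dD_{il}X^iZ^l$, and likewise for $N$.

Consider $3d+3$ cells obeying, in Fourier variables,

$$
\begin{aligned}
\dot y_0&=\varepsilon(j-p_0), &\qquad \dot y_i&=-y_i+Xy_{i-1},\\
\dot p_l&=-p_l+Zp_{l+1}+\sum_{i=0}^dD_{il}y_i, &\qquad \dot v_l&=-v_l+Zv_{l+1}+\sum_{i=0}^dN_{il}y_i,
\end{aligned}
$$

for $1\le i\le d$ and $0\le l\le d$, with $p_{d+1}=v_{d+1}=0$. In the steady state, $j=p_0=Dy_0$ and $v_0=Ny_0$. We record from $v_0$.

The cells other than $y_0$ form a feedforward network. An eigenvalue $\lambda\ne-1$ therefore satisfies $\lambda=-\varepsilon\tilde D(\lambda,\xi)$, where $\tilde D$ is a polynomial in $(1+\lambda)^{-1}$ and $\tilde D(0,\xi)=D(\xi)$. If $\operatorname{Re}\lambda\ge0$, then $\lambda=O(\varepsilon)$, and so $\lambda=-\varepsilon D+O(\varepsilon^2)$ uniformly in $\xi$. For small $\varepsilon$ this is a contradiction. The system is thus stable.

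Write the system as $\dot r=M(\xi)r+bj$. Its lateral and input weights are nonnegative, but its on-site weights may have either sign. Let $\mathbf 1$ be the vector of ones. Add a cell $r_I$, put $z=r_I-\mathbf 1^{\!\top}r$, and set

$$
\dot r=Mr+bj-g\mathbf 1z,\qquad \dot r_I=\mathbf 1^{\!\top}(Mr+bj-g\mathbf 1z)-z.
$$

Then $\dot z=-z$, so stability and the steady response are preserved. For large $g$, all weights leaving the old cells are nonnegative, and all weights leaving $r_I$ are nonpositive. The system then has the form (1). The matrix $M+g\mathbf 1\mathbf 1^{\!\top}$ of its excitatory subnetwork has positive trace for large $g$, so that subnetwork is unstable. $\square$

### A filter with a nearly circular ridge

Counting coefficients gives a polynomial that is extremely small on the circle. That alone is not enough, because the polynomial could also be small in a wide band around the circle. We use Lemmas 1 and 2 a second time to exclude this possibility.

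**Theorem 2.** *There are constants $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $0<k\le1$. There exist an inhibition-stabilized nearest-neighbor array with at most $n$ cells per node and a radius*

$$
R\ge(n/k)^{cn^2}
$$

*for which $\mathcal E(k,R)\ge1/20$.*

*Proof.* We begin by fixing constants. Let $\mu=1/(50\|\psi\|_1)$ and $\kappa=1/(4C_\mu)$. Let $\ell$ be a unit vector with irrational slope, and write $\partial=\ell\cdot\nabla$.

Place the mass $e^{-\kappa|\nu|^2/2}$ at the point $\ell\cdot\nu$ for each $\nu\in\mathbb Z^2$. This measure on the line has finite exponential moments, so polynomials are dense in its $L^1$ space. Only $\nu=0$ contributes mass at the origin. By approximating the indicator of the origin and normalizing, we obtain a polynomial $\Pi$ with

$$
\Pi(0)=1,\qquad\sum_{\nu\ne0}|\Pi(\ell\cdot\nu)|\,e^{-\kappa|\nu|^2/2}\le\tfrac12.\tag{8}
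$$

Let $m\ge1$ bound its degree. None of these choices depends on $n$ or $k$.

Now let $q$ be a large integer and put $\delta=(k/q)^{q^2}$. Below, $o(1)$ refers to $q\to\infty$ and is uniform in $k$.

*Step 1: a polynomial that is small on the circle.* Real trigonometric polynomials of degree at most $q$ form a space of dimension $(2q+1)^2$. Require all Fourier coefficients of $\theta\mapsto\Phi(ke_\theta)$ of order less than $2q^2$ in absolute value to vanish. These are $4q^2-1$ real conditions, so there is a solution with $\max|a_\nu|=1$.

The coefficients of order $\pm p$ of $e^{ik\nu\cdot e_\theta}$ have modulus $|J_p(k|\nu|)|\le(kq/\sqrt2)^p/p!$. Summing over $p\ge2q^2$ and using $e<2\sqrt2$, we obtain for large $q$

$$
|\Phi(ke_\theta)|\le4(2q+1)^2\Big(\frac{ek}{2\sqrt2\,q}\Big)^{2q^2}\le\delta^2.\tag{9}
$$

*Step 2: a derivative of bounded order is much larger.* Take $\nu_*$ and $\theta_*$ from Lemma 1, and set

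$$
\Psi=\Pi(-i\partial-\ell\cdot\nu_*)\Phi=\sum_\nu a_\nu\,\Pi\big(\ell\cdot(\nu-\nu_*)\big)\,e^{i\nu\cdot\xi}.
$$

By (8), $|\Psi(ke_{\theta_*})|\ge1/2$. For large $q$, Lemma 2 applies with $Y=4\kappa q=q/C_\mu$. Outside a set of angles of measure less than $\mu$, it gives $|\Psi(ke_\theta)|\ge(k/Y)^{q^2}\ge\delta$.

Write $c_p(\theta)=\partial^p\Phi(ke_\theta)/p!$. The value $\Psi(ke_\theta)$ is a combination of $c_0,\dots,c_m$ with coefficients $O(q^m)$. Hence, for the same angles,

$$
\max_{p\le m}|c_p(\theta)|\ge\delta^{1+o(1)}.\tag{10}
$$

For every angle, we also have $\sum_p|c_p|\le(2q+1)^2e^{2q}=\delta^{-o(1)}$.

*Step 3: choice of the radius.* Take $R=\delta^{-\gamma}$ with $1/(4m)\le\gamma\le1/(2m)$, and expand

$$
\Phi(ke_\theta+t\ell/R)=\sum_pc_p(\theta)R^{-p}t^p.
$$

Where (10) holds, the largest coefficient of this series is at least $\delta^{3/2+o(1)}$ in modulus. The constant term is at most $\delta^2$ by (9). For bounded complex $t$, the terms with $p\ge8m$ sum to at most $\delta^{2-o(1)}$.

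Fix $\theta$ and two nonzero coefficients with indices below $8m$. The ratio of their moduli lies in $[1/q,q]$ only for $\gamma$ in an interval of length at most $2\log q/\log(1/\delta)\le2/q^2$. By Fubini's theorem, we can choose $\gamma$ so that such a pair occurs only on a set of angles of measure $O(q^{-2})$.

A single term therefore dominates on a set $\Theta$ of measure at least $2\pi-2\mu$:

$$
\Phi(ke_\theta+t\ell/R)=c_pR^{-p}\big(t^p+o(1)\big),\qquad1\le p=p(\theta)<8m.\tag{11}
$$

This holds uniformly for $\theta\in\Theta$ and bounded complex $t$. By Cauchy's estimates, it can be differentiated in $t$.

*Step 4: the filter.* We remove the unknown multiplicity $p$ by the quotient used in Schröder's method for multiple roots [15]. Put

$$
U=\Phi\,\partial\Phi,\qquad V=(\partial\Phi)^2-\Phi\,\partial^2\Phi,\qquad K=\frac{V^2}{V^2+R^2U^2+\delta^7}.
$$

Then $0\le K\le1$. For $\theta\in\Theta$ and $t$ in a compact subset of $\mathbb R\setminus\{0\}$, equation (11) gives $RU/V=t+o(1)$ and $|V|\ge\delta^{3+o(1)}$. Consequently,

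$$
K(ke_\theta+t\ell/R)=\frac1{1+t^2}+o(1).\tag{12}
$$

To evaluate (4), measure angles from $\ell$. Fix $\varepsilon>0$, and restrict attention to $|\cos\varphi|\ge\varepsilon$ and $\varepsilon\le|s|\le1/\varepsilon$. Since $kR\to\infty$, we can write $(k+s/R)e_\varphi=ke_\theta+t\ell/R$, where

$$
\sin\theta=\Big(1+\frac s{kR}\Big)\sin\varphi,\qquad\theta=\varphi+o(1),\qquad t=\frac s{\cos\varphi}+o(1).
$$

For each $s$, the map $\varphi\mapsto\theta$ is injective and has derivative $1+o(1)$. The angles $\varphi$ with $\theta\notin\Theta$ thus have measure at most $2\mu+o(1)$. Apply (12) and (5), letting first $q\to\infty$ and then $\varepsilon\to0$:

$$
\Big|\int\psi(s)\big\langle K((k+s/R)e_\varphi)\big\rangle ds\Big|\ge\big\langle L(|\cos\varphi|)\big\rangle-\frac\mu\pi\|\psi\|_1-o(1)\ge\frac1{5\pi}-\frac1{50\pi}-o(1).
$$

This exceeds $1/20$ for large $q$.

Finally, average $K$ over the eight symmetries of the square. This preserves its circular averages and the bound $0\le K\le1$. The result is a quotient of invariant polynomials of degree at most $32q$, with positive denominator. Lemma 3 realizes it with $96q+4$ cells. Taking $q=\lfloor(n-4)/96\rfloor$ gives $R\ge(q/k)^{q^2/(4m)}\ge(n/k)^{cn^2}$. $\square$

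## Canonical array with long-range connections

We now return to one excitatory and one inhibitory cell per node, and widen the connections. Fix four nonnegative lateral *profiles* with square symmetry, one for each type of connection, such that

$$
\tilde w_{ab}(x)\le\text{const}\cdot e^{-a|x|^2}.\tag{13}
$$

An array is *built on* these profiles if the lateral weights of each type are a nonnegative multiple of the corresponding profile. Its on-site weights, time constants and input weights are unrestricted.

**Theorem 3.** *Fix $0<k\le1$.*

*(a) If $0<a<\pi/2$, there are profiles satisfying (13) and a constant $\eta>0$ with the following property. For every large $R$, some inhibition-stabilized array built on them has $\mathcal E(k,R)\ge\eta$. Only the on-site weight $w_{EE}(0)$ needs to depend on $R$.*

*(b) If $a>\pi/2$, then for any profiles satisfying (13), the supremum of $\mathcal E(k,R)$ over stable arrays built on them tends to zero as $R\to\infty$.*

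*Proof of (a).* In the Appendix we construct a real periodic function $\Phi$ with square symmetry. Its zeros in $[-\pi,\pi]^2$ form exactly the circle $|\xi|=k$, where its radial derivative $\Phi_r$ is nonzero. Its Fourier coefficients are $O(e^{-a|\nu|^2})$ for every $a<\pi/2$.

Let $H(\xi)=M\sum_xe^{-a|x|^2}e^{i\xi\cdot x}$, which is positive by Poisson summation. For $R\ge1$, choose the transforms of the four weights to be

$$
\hat w_{EI}=\hat w_{IE}=H,\qquad\hat w_{EE}=1+H-\Phi-R^{-2},\qquad\hat w_{II}=H+\Phi-1.
$$

For large $M$, all weights are nonnegative and $H\ge2|\Phi|+2$. Take $\tau_E=4$, $\tau_I=1$, $\alpha_E=1$ and $\alpha_I=0$.

The trace $(H-\Phi-R^{-2})/4-(H+\Phi)$ is negative, and $D=\Phi^2+R^{-2}(H+\Phi)$ is positive. So the array is stable. It is inhibition-stabilized because $\hat w_{EE}>1$. Its filter is

$$
\hat G=\frac{R^2}{1+R^2\Phi^2/(H+\Phi)},
$$

whose maximum is $R^2$. By dominated convergence in (4), $\mathcal E(k,R)$ tends to $\langle L(b(\theta))\rangle>0$, where $b(\theta)$ is the value of $\sqrt H/|\Phi_r|$ at $ke_\theta$.

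*Proof of (b).* Suppose that $\mathcal E(k,R_i)\ge\eta>0$ along a sequence of stable arrays with $R_i\to\infty$. The convolution of two kernels obeying (13) is $O(e^{-a|x|^2/2})$. All the numerators and denominators in (2) therefore lie in one finite-dimensional space of functions whose Fourier coefficients obey this bound.

Write $\hat G_i/\max|\hat G_i|=N_i/D_i$, with $\max D_i=1$ and $|N_i|\le D_i$. Along a subsequence, $N_i$ and $D_i$ converge uniformly to functions $N_*$ and $D_*$ in that space. Here $D_*\ge0$ and $\max D_*=1$.

The function $D_*$ must vanish on the whole circle. Otherwise it has finitely many zeros there. For almost every $\theta$, the normalized filter at $(k+s/R_i)e_\theta$ then has a limit independent of $s$. Since $\int\psi=0$, this forces $\mathcal E\to0$.

As $D_*\ge0$, its gradient also vanishes on the circle. By analytic continuation in $\theta$, both $D_*$ and its gradient vanish at all complex points with $\zeta_1^2+\zeta_2^2=k^2$.

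Choose a real $y\notin\pi\mathbb Z$ such that $F(z)=D_*(z,y)$ is not identically zero. By periodicity in $y$, the function $F$ has a zero of order at least two at each of the points

$$
z=\pm i\sqrt{(y+2\pi l)^2-k^2},\qquad l\in\mathbb Z.
$$

One period of the strip $|\operatorname{Im}z|<t$ thus contains at least $4t/\pi-O(1)$ zeros, counted with multiplicity. Let $I(T)$ be the mean of $\log|F|$ over one period of the line $\operatorname{Im}z=T$. Jensen's formula for an annulus, in the variable $e^{iz}$, gives

$$
I(T)+I(-T)\ge2T^2/\pi-O(T).
$$

The bound on the coefficients gives $|F(z)|\le\text{const}\cdot e^{(\operatorname{Im}z)^2/(2a)}$, so the left side is at most $T^2/a+O(1)$. Hence $a\le\pi/2$, a contradiction. $\square$

## Conclusions

We determined how far constructive interference at the center of a circle can be extended in linear square arrays. Let $R_{\max}$ be the supremum of the radii focused with efficiency at least $1/20$ by stable nearest-neighbor arrays with at most $n$ cells per node. For large $n$ and $0<k\le1$, Theorems 1 and 2 give

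$$
c\,n^2\log(n/k)\le\log R_{\max}\le C\,n^2\log(n/k).
$$

No local circuit of fixed size can be tuned to all circles. Yet, at a fixed wavelength, only about $\sqrt{\log R/\log\log R}$ cells are needed to focus some circle of radius at least $R$. For the canonical circuit, the limit can be removed when the Gaussian envelope of the connections has standard deviation above $1/\sqrt\pi\approx0.56$ inter-node distances, and it cannot be removed below that value.

These results describe what the architecture permits. The constructed arrays rely on precisely chosen weights, and we make no claim about their tolerance to noise or their behavior at high contrast. We have not estimated $c$, $C$ or $n_0$, and the case $a=\pi/2$ remains open.

## Appendix: A periodic function that vanishes on a circle

The function used in Theorem 3 is a regularized determinant of the Laplacian, of the kind that defines Bloch varieties [16]. At $k=0$ it reduces to the density of Abrikosov's square vortex lattice [17]. We need its precise rate of growth.

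Identify $2\pi\mathbb Z^2$ with $\Lambda=2\pi\mathbb Z[i]$. For $\zeta\in\mathbb C^2$, put $u=\zeta_1+i\zeta_2$ and $v=\zeta_1-i\zeta_2$. Translating $\zeta$ by $\omega\in\Lambda$ sends $(u,v)$ to $(u+\omega,v+\bar\omega)$. Define

$$
\Phi(\zeta)=e^{-uv/(4\pi)}\,(uv-k^2)\lim_{\rho\to\infty}\prod_{0<|\omega|\le\rho}\frac{(u+\omega)(v+\bar\omega)-k^2}{|\omega|^2-k^2}.\tag{A.1}
$$

The Weierstrass function of the square lattice $\Lambda$ satisfies the classical identities

$$
\sigma(u)=u\lim_{\rho\to\infty}\prod_{0<|\omega|\le\rho}\Big(1+\frac u\omega\Big),\qquad\sigma(u+\omega)=\pm\,\sigma(u)\,e^{\bar\omega(u+\omega/2)/(4\pi)},
$$

with the same sign for $\omega$ and $\bar\omega$. It follows that $e^{-uv/(4\pi)}\sigma(u)\sigma(v)$ is periodic in $\zeta$. It also follows that

$$
|\sigma(u)|\le C\,d(u)\,e^{|u|^2/(8\pi)},
$$

where $d(u)$ is the distance from $u$ to $\Lambda$.

We can write $\Phi=e^{-uv/(4\pi)}\sigma(u)\sigma(v)P$, where

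$$
P=\lim_{\rho\to\infty}\ \prod_{|\omega|\le\rho}\Big(1-\frac{k^2}{(u+\omega)(v+\bar\omega)}\Big)\Big/\prod_{0<|\omega|\le\rho}\Big(1-\frac{k^2}{|\omega|^2}\Big).
$$

Let $T=2+|u|+|v|$. For $|\omega|>2T$, the ratio of corresponding factors is $1+O(T/|\omega|^3)$. These ratios have a convergent product, bounded uniformly in $\zeta$. Hence (A.1) converges locally uniformly, and $\Phi$ is entire.

A translation of $\zeta$ by a period changes $O(\rho)$ factors near the edge of the disk, each of size $1+O(\rho^{-2})$. So $P$, and therefore $\Phi$, is periodic.

Now consider the factors with $|\omega|\le2T$. At most one has $|u+\omega|<\pi$, and at most one has $|v+\bar\omega|<\pi$. Together these contribute at most $C/(d(u)d(v))$. For the remaining factors, use

$$
\frac1{|u+\omega||v+\bar\omega|}\le\frac1{2|u+\omega|^2}+\frac1{2|v+\bar\omega|^2}.
$$

These bounds sum to $O(\log T)$, as do the terms $|\omega|^{-2}$ from the denominator. Therefore $|P|\le CT^C/(d(u)d(v))$. Moreover,

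$$
\frac{|u|^2+|v|^2}{8\pi}-\frac{\operatorname{Re}(uv)}{4\pi}=\frac{|\operatorname{Im}\zeta|^2}{2\pi}.
$$

Using periodicity to keep $\operatorname{Re}\zeta$ bounded, we obtain

$$
|\Phi(\zeta)|\le C(1+|\operatorname{Im}\zeta|)^C\,e^{|\operatorname{Im}\zeta|^2/(2\pi)}.
$$

Shifting the integral for the Fourier coefficient $a_\nu$ to $\operatorname{Im}\zeta=-\pi\nu$ gives

$$
|a_\nu|\le C(1+|\nu|)^C\,e^{-\pi|\nu|^2/2}.
$$

Finally, (A.1) is real for real $\zeta=\xi$ and has square symmetry. On $[-\pi,\pi]^2$, its infinite product converges to a positive limit. Thus $\Phi$ is $|\xi|^2-k^2$ times a positive smooth function there, as required. $\square$
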